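# Learning Bayesian Networks without Faithfulness: Optimal Sample Complexity at Girth Five and NP-Hardness at Girth Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural side information, such as a bound on the clique number or the absence of diamonds, makes a Bayesian network (BN) learnable in polynomial time when the distribution is faithful and independence tests are exact. We ask which side information suffices when the learner has only samples and faithfulness may fail. For bounded-degree BNs whose table entries are bounded away from zero, we find a sharp threshold in the girth of the unknown skeleton. At girth five or more, a polynomial-time recursive algorithm returns a BN that obeys the same in-degree bound and is within KL divergence $\varepsilon$. It uses $O(n\log n/\varepsilon)$ samples, which is optimal. Edges may be arbitrarily weak, the treewidth may be linear in $n$, and the graph need not be identifiable. At girth four, the same task is NP-hard. Given an independence oracle, we also obtain a polynomial-time algorithm at girth five for arbitrary positive densities and unbounded degrees.

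## 1 Introduction

A BN describes a distribution on $n$ variables by a directed acyclic graph (DAG) and one conditional probability table per variable. From this description one can draw samples and evaluate likelihoods in linear time. Finding a sparse description is NP-hard in general (Chickering, Heckerman, and Meek 2004), so it is natural to ask what knowledge about the graph makes the problem tractable.

Mokhtarian et al. (2022) gave two answers. Their recursive algorithm performs $O(n^2+n\Delta_{in}^{m+1})$ conditional independence (CI) tests if the clique number is at most $m$, and $O(n^2+n\Delta_{in}^3)$ if the graph is diamond-free. Both guarantees require exact tests and a faithful distribution. With finite data, this means that the relevant dependencies must be large enough to detect, which is a restrictive requirement (Uhler et al. 2013). We show that suitable side information makes it unnecessary.

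- **Girth five is learnable at the optimal rate.** Positive bounded-degree BNs with no cycle of length three or four in the skeleton can be learned, as BNs, in polynomial time from $O(n\log n/\varepsilon)$ samples (Theorem 2). The bound is tight (Proposition 3). It extends to all but an arbitrarily small fraction of regular skeletons (Corollary 1).
- **Girth four is hard.** The same task is NP-hard for triangle-free BNs (Theorem 3). These are diamond-free and have clique number two, so neither of the earlier kinds of side information suffices without faithfulness. Positivity is also needed: without it, the task is hard at every girth.
- **A nonparametric oracle algorithm.** For any positive density with an I-map of girth five or more, $O(n^2+n\Delta_{in}^3)$ CI tests find an I-map that is at least as sparse (Theorem 1).

| Notation | Meaning |
|---|---|
| $Pa(v)$, $Ch(v)$, $N(v)$ | Parents, children, neighbors of $v$ |
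| $CP(v)$ | Non-neighbors that share a child with $v$ |
| $F(v)$ | The family $\{v\}\cup Pa(v)$ |
| $Mb_U(v)$ | Markov boundary of $v$ within $U$ |
| $\Delta_{in}$ | Maximum in-degree |
| $d$, $\Delta$ | Given bounds on in-degree and degree, $1\le d\le\Delta$ |

*Table 1: Notation.*

**Related work:** Under faithfulness, polynomial algorithms are also known for bounded v-width (Chickering and Meek 2015) and bounded undirected cliques (Franquesa Monés, Zhang, and Uhler 2026). The sparsest permutation method (Raskutti and Uhler 2018) weakens faithfulness but searches over all orders. Gao and Aragam (2021) replace faithfulness by entropy conditions on the distribution.

Table 2 lists guarantees for learning the distribution itself. The closest is that of Abbeel, Koller, and Ng (2006), who also assume positivity and bounded degree. They output an unnormalized factor graph, which provides neither a sampler nor likelihoods, and they note that it may not be representable as a compact BN. To our knowledge, no earlier polynomial-time algorithm returns a BN for unknown graphs of unbounded treewidth and arbitrary positive tables. On the negative side, Bhattacharyya et al. (2024a) proved that finding a BN with a given number of parameters is NP-hard even when one is promised to exist.

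| Work | Class | Skeleton | Output | Time |
|---|---|---|---|---|
| Chow and Liu 1968; Daskalakis and Pan 2021; Bhattacharyya et al. 2023 | trees | unknown | tree | polynomial |
| Narasimhan and Bilmes 2004 | bounded treewidth | unknown | junction tree | polynomial |
| Choo et al. 2024 | polytrees, bounded in-degree | given | BN | polynomial |
| Bhattacharyya et al. 2024b | chordal, bounded in-degree | given | BN | polynomial |
| Abbeel et al. 2006 | positive, bounded degree | unknown | factor graph | polynomial |
| Brustle et al. 2020 | bounded in-degree | unknown | BN | exponential |
| **Theorem 2** | positive, bounded degree, girth $\ge5$ | unknown | BN | polynomial |

*Table 2: Distribution learning from samples.*

We borrow several ideas. Recursion on removable variables is due to Mokhtarian et al. (2021, 2022). Squires, Amaniampong, and Uhler (2020) look for sinks by watching dependencies disappear under marginalization. Our estimates of interactions follow Abbeel et al. (2006) and Bresler, Mossel, and Sly (2013).

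## 2 Preliminaries

Let $\mathcal G=(V,E)$ be a DAG with $|V|=n$. Its *girth* is the length of a shortest cycle in its skeleton. We write $S+v$ and $S-v$ for adding and deleting a vertex. For the analysis, we fix a topological order $<$ of $\mathcal G$ and put $S_{<v}=\{u\in S:u<v\}$.

The DAG $\mathcal G$ is an *I-map* of $P$ if $P(x)=\prod_vP(x_v\mid x_{Pa(v)})$. It is *minimal* if no edge can be deleted. A BN on finite alphabets is *$\eta$-positive* if every table entry is at least $\eta$. For a strictly positive density, the Markov boundary is unique and is given by
$$Mb_U(v)=\{a\in U-v:\ v\not\perp a\mid U-v-a\}.$$
This follows from the intersection property of positive densities (Lauritzen 1996).

We use girth through two facts.

**Lemma 1.** *Suppose $\mathcal G$ has girth at least five.*

*(i) Two distinct vertices lie together in at most one family.*

*(ii) If $y$ is a child of $c$ and $b\ne y$ is a neighbor of $c$, then no family contains both $y$ and $b$.*

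If $a\neq b$ and $a,b\in F(c)$, we call $c$ the *head* of the pair and write $h(a,b)=c$.

**Problem description:** The learner receives $d,\Delta,\eta,\varepsilon$ and independent samples from an $\eta$-positive BN $P$ with in-degree at most $d$ and degree at most $\Delta$. It must return a BN $Q$ of in-degree at most $d$ with $\mathrm{KL}(P\|Q)\le\varepsilon$. We call this *proper learning*. We cannot ask for $\mathcal G$, even up to Markov equivalence. For example, if one bit is the noisy parity of two fair bits, any of the three can serve as the sink.

## 3 Learning recursively without faithfulness

We begin with exact CI tests. Since sinks cannot be identified, we look for a test that every sink passes, and such that any vertex that passes is safe to remove.

**Definition 1 (Releasing).** A vertex $v\in U$ is *releasing* if $a\perp b\mid U\setminus\{v,a,b\}$ for all distinct $a,b\in Mb_U(v)$.

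**Lemma 2.** *Let $P_U$ have a positive density and a minimal I-map $\mathcal G=(U,E)$ of girth at least five. Every sink is releasing. If $v$ is releasing, then some subgraph of $\mathcal G-v$ with at most $|E|-|Mb_U(v)|$ edges is an I-map of $P_{U-v}$.*

Proofs are collected in Appendix A.

**Algorithm 1: Learning with a CI oracle.**

1. Set $U=V$ and compute all Markov boundaries.
2. Scan $U$ by increasing boundary size, and let $v$ be the first releasing vertex.
3. Give $v$ the parent set $Mb_U(v)$.
4. Delete the members of $Mb_U(v)$ from one another's boundaries. Delete $v$ from $U$ and from all boundaries.
5. If $U\ne\emptyset$, return to step 2.

**Theorem 1.** *Let $P$ have a strictly positive density with respect to a product measure, and let $\mathcal G$ be any I-map of $P$ of girth at least five. Algorithm 1 returns an I-map of $P$ whose number of edges and maximum in-degree are at most those of $\mathcal G$. It can be implemented in polynomial time with $O(n^2+n\Delta_{in}(\mathcal G)^3)$ CI tests.*

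In particular, if $\mathcal G$ is the unique sparsest I-map up to Markov equivalence, as Raskutti and Uhler (2018) assume, the algorithm recovers its equivalence class.

## 4 Learning BNs of girth five from samples

Replacing the tests of Algorithm 1 by approximate ones meets an obstacle. Removing a vertex that is only nearly releasing perturbs the remaining distribution, so the next sink may pass only with a larger tolerance. A constant-factor loss per round would call for exponentially many samples.

We avoid this with tests that a true sink satisfies exactly, whatever has been removed before it. We then prove that a removal affects only the tables of the removed vertex's children, by an amount that does not depend on earlier errors.

**Interactions:** Fix a symbol $0$ in each alphabet. For a function $f$ of the configuration, put
$$\partial_af(x)=f(x)-f(x^{a\leftarrow0}).$$
These operators commute. We say that $f$ is *free of* $a$ if $\partial_af=0$. Define
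$$\ell(v\mid S)=\log P(x_v\mid x_{S-v}),\qquad \ell_c=\ell(c\mid Pa(c)),\qquad J_{ab}=\partial_a\partial_b\log P\quad(a\ne b).$$
By Lemma 1(i),
$$J_{ab}=\partial_a\partial_b\ell_{h(a,b)}\ \text{ if the head exists, and }J_{ab}=0\text{ otherwise.}\tag{1}$$

Let $\delta\in(0,1]$ and let $\|\cdot\|$ be the maximum norm. We write $f\approx g$ if $\|f-g\|=O(\delta)$. All hidden constants in this section depend only on $\Delta$ and $\eta$. Hats denote empirical quantities. We work on the event
$$\|\hat\ell(v\mid S)-\ell(v\mid S)\|\le\delta\quad\text{for all }v\text{ and all }|S|\le4d\Delta.\tag{2}$$

For each $a$, choose $A_a\subseteq V-a$ of size at most $d\Delta$ such that $\|\hat\ell(a\mid A_a\cup A)-\hat\ell(a\mid A_a)\|\le2\delta$ for all $|A|\le d\Delta$. Put $\hat J_{ab}=\partial_a\partial_b\hat\ell(a\mid A_a)$, using one fixed ordering of each pair.

**Definition 2 (Plausible).** A pair $(v,T)$ with $T\subseteq V-v$ and $|T|\le d$ is *plausible* if $\|\hat J_{ab}-\partial_a\partial_b\hat\ell(v\mid T)\|\le16\delta$ for all distinct $a,b\in T+v$.

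**Lemma 3.** *With $O(\delta^{-2}\log(n/\beta))$ samples, (2) holds with probability at least $1-\beta$. On this event, the sets $A_a$ exist, $\|\hat J_{ab}-J_{ab}\|\le12\delta$, and every $(v,Pa(v))$ is plausible. Every plausible $(v,T)$ satisfies $\partial_a\partial_b\ell(v\mid T)\approx J_{ab}$ for distinct $a,b\in T+v$.*

**Blocks:** Next we group the interactions into pieces of true families. The *strength* of a pair is
$$s(a,b)=\max_{x,i,j}\big|J_{ab}(x)-J_{ab}(x^{a\leftarrow i})-J_{ab}(x^{b\leftarrow j})+J_{ab}(x^{a\leftarrow i,b\leftarrow j})\big|.$$
Define $\hat s$ from $\hat J$ in the same way. Then $\|J_{ab}\|\le s(a,b)\le4\|J_{ab}\|$ and $|s-\hat s|\le48\delta$.

**Algorithm 2: FindBlocks.**

1. Process the pairs with $\hat s(a,b)>C_0\delta$ in order of decreasing $\hat s$. Let $X(a,b)$ consist of $a$, $b$, and every other vertex $c$ that satisfies one of two rules.
   - (R1) $\|\partial_c\hat J_{ab}\|>24\delta$.
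   - (R2) Both $\{a,c\}$ and $\{b,c\}$ have been processed, and $X(a,c)\cup X(b,c)\subseteq S+c$ for some plausible $(c,S)$.
2. While two of the resulting sets share at least two vertices, replace them by their union. The final sets are the *blocks*.

**Proposition 1.** *Suppose the girth is at least five, (2) holds, and $C_0=C_0(\Delta,\eta)$ is large enough. Then:*

- *(B1) Each block $B$ has a unique head $h(B)$ with $h(B)\in B\subseteq F(h(B))$.*
- *(B2) Two blocks share at most one vertex.*
- *(B3) $J_{ab}\approx0$ unless some block contains both $a$ and $b$.*

The algorithm knows the blocks but not their heads. For a block $B$ with head $c$, let $f_B$ be $\ell_c$ with the parents outside $B$ set to $0$. It depends only on $x_B$, and $\sum_{x_c}e^{f_B}=1$.

**Elimination:** Let $U$ be the set of remaining vertices. A block is *live* if it is contained in $U$. Let $S_v(U)$ be the union of the live blocks containing $v$, with $v$ deleted.

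**Definition 3 (Certificate).** A set $T\subseteq V-v$ is a *certificate* for $v\in U$ if:

- (C1) $(v,T)$ is plausible.
- (C2) If a block $B$ has at least two vertices in $T+v$, or is live and contains $v$, then $v\in B\subseteq T+v$.
- (C3) $\|\hat\ell(v\mid T\cup Z)-\hat\ell(v\mid T)\|\le2\delta$ for all $Z\subseteq U$ with $|Z|\le3d^2$.

A certificate may contain vertices that have already been removed. This is what allows the tolerance to stay fixed.

**Algorithm 3: Learning from samples.**

1. Run FindBlocks and set $U=V$.
2. Among the vertices of $U$ that have a certificate, choose $v$ minimizing
$$m(v)=\max_{Z\subseteq U,\ |Z|\le2d^2}\|\hat\ell(v\mid S_v(U)\cup Z)-\hat\ell(v\mid S_v(U))\|.$$
3. Give $v$ the parents $S_v(U)$ and the empirical table. Delete $v$ from $U$.
4. If $U\neq\emptyset$, return to step 2.

The next two results hold under the hypotheses of Proposition 1. The first is the central step, and it assumes nothing about how $U$ was obtained.

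**Lemma 4.** *Let $T$ be a certificate for $v\in U$, and let $B\subseteq T+v$ be a block with head $c\ne v$. There is a function $\kappa_B$ of $x_c$ alone such that, for every $Z\subseteq U$ with $|Z|\le3d^2$ and $W=(T+v)\cup Z$,*
$$\ell(c\mid W_{<c})\approx\ell(c\mid W_{<c}-v)+f_B-\kappa_B.$$

Let $D_c(U)$ be the union of the live blocks with head $c$, with $c$ deleted.

**Proposition 2.** *At every stage of Algorithm 3, for every $c\in U$ and $Z\subseteq U_{<c}$ with $|Z|\le2d^2$,*
$$\ell(c\mid D_c(U)\cup Z)\approx\ell(c\mid D_c(U)).$$
*The hidden constant does not depend on the stage.*

**Theorem 2.** *Fix $d,\Delta,\eta$ and let $\varepsilon,\beta\in(0,1)$. Let $P$ be an $\eta$-positive BN whose DAG has in-degree at most $d$, degree at most $\Delta$, and girth at least five. For a suitable $\delta=\Theta(\sqrt{\varepsilon/n})$, Algorithm 3 uses*
$$N=O\!\left(\frac n\varepsilon\log\frac n\beta\right)$$
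*samples and $n^{O(d\Delta)}N$ time. With probability at least $1-\beta$, it returns a BN $Q$ with in-degree at most $d$, at most $|E|$ edges, and $\mathrm{KL}(P\|Q)\le\varepsilon$.*

## 5 Learning triangle-free BNs

Neither the girth condition nor positivity can be dropped from Theorem 2.

**Theorem 3.** *Suppose $\mathrm{NP}\ne\mathrm{RP}$, and let $d=25$. For each class below, there are constants $\Delta$ and $\varepsilon>0$ such that no polynomial-time algorithm learns the class properly with success probability $2/3$, even with a CI oracle.*

*(a) Triangle-free $\eta$-positive BNs, for some constant $\eta>0$.*

*(b) BNs of girth at least $g$ whose tables may contain zeros, for any fixed $g$.*

The reduction uses a distribution on six bits that has two incompatible triangle-free I-maps. Choosing between them assigns a truth value.

## 6 Discussion

**Complexity analysis:** The sample bound of Theorem 2 is optimal up to its constant. The following is a standard Fano bound. A bound of the same order for trees appears in Bhattacharyya et al. (2023).

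**Proposition 3.** *For small $\varepsilon$ and large $n$, learning $\frac14$-positive binary BNs of degree one to KL divergence $\varepsilon$, with probability $2/3$, requires $\Omega(n\log n/\varepsilon)$ samples.*

The constants in Theorem 2 grow exponentially with a power of $\Delta$, and we make no claim of practical efficiency. Some dependence of the time exponent on $d$ is expected, since a single table can encode a noisy parity of $d$ unknown variables.

**Random BNs:** A bounded number of short cycles can be tolerated.

**Corollary 1.** *For every fixed $k$, $\eta$-positive bounded-degree BNs with at most $k$ cycles of length three or four are properly learnable in polynomial time from $O((n/\varepsilon)\log(n/\beta))$ samples.*

In a uniformly random $\Delta$-regular graph, the number of such cycles converges to a Poisson variable (Bollobás 1980). So for each $\xi>0$, one polynomial-time algorithm attains the optimal rate on a $1-\xi$ fraction of all large $\Delta$-regular skeletons. This holds for every acyclic orientation and all $\eta$-positive tables.

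## 7 Conclusion

For positive bounded-degree BNs, girth five permits efficient proper learning at the optimal statistical rate with no faithfulness assumption, and girth four does not. The guarantee concerns the distribution and the sparsity of the output. The output graph need not have girth five or share the orientations of the generating graph. We do not know whether Theorem 2 holds without the bound on the out-degree, as Theorem 1 does.

## Appendix A: Technical proofs

### A.1 Proofs of Sections 2 and 3

**Proof of Lemma 1.** (i) Suppose $a,b\in F(c)\cap F(c')$ with $c\ne c'$. According as $\{a,b\}\cap\{c,c'\}$ has zero, one or two elements, we obtain a four-cycle, a triangle or a directed cycle.

(ii) Suppose $y,b\in F(w)$. If $w\in\{y,b\}$, then $c,y,b$ form a triangle. Otherwise $w\neq c$ by acyclicity, and $c,y,w,b$ form a four-cycle. ∎

Say that a positive function *splits* $\{a,b\}$ if it is the product of a function free of $a$ and a function free of $b$. Such functions are closed under products and quotients. The density $p_U$ splits $\{a,b\}$ exactly when $a\perp b\mid U\setminus\{a,b\}$. Identities between densities are understood almost everywhere.

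**Proof of Lemma 2.** We first observe that, at girth five or more, an edge $u\to c$ can be deleted from an I-map whenever the density splits $\{u,c\}$. Indeed, by Lemma 1(i) every factor other than $p(c\mid Pa(c))$ splits this pair. Hence $p(c\mid Pa(c))=fg$, with $f$ free of $u$ and $g$ free of $c$. Integrating over $x_c$ shows that $g$ is free of $u$ too.

Minimality therefore gives $N(v)\subseteq Mb_U(v)\subseteq N(v)\cup CP(v)$ for every $v$. If $v$ is a sink, then $p_{U-v}$ is the product of the other factors, and none of them involves two parents of $v$. So $v$ is releasing.

Now let $v$ be any releasing vertex. Write
$$p_{U-v}=K\prod_{w\notin Ch(v)+v}p(w\mid Pa(w)),\qquad K=\int p(v\mid Pa(v))\prod_{c\in Ch(v)}p(c\mid Pa(c))\,dx_v.$$
As there are no triangles, $K$ is a conditional density of $Ch(v)$ given $Pa(v)\cup CP(v)$. Let $c\in Ch(v)$ and $b\in N(v)-c$. The density $p_{U-v}$ splits $\{c,b\}$, and by Lemma 1(ii) so does each factor beside $K$. Hence $K$ splits $\{c,b\}$.

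Multiply $K$ by a positive product density on $Pa(v)\cup CP(v)$ to obtain a joint density $R$. By the intersection property, $c\perp N(v)-c\mid CP(v)$ under $R$ for each child $c$. Thus $K=\prod_cR(c\mid CP(v))$, and
$$R(c\mid CP(v))=R(c\mid CP(v),Pa(v))=\int p(v\mid Pa(v))\,p(c\mid Pa(c))\,dx_v.$$
The left side is free of $Pa(v)$. The right side is free of the co-parents outside $Pa(c)$. So this factor depends only on $F(c)-v$, and $\mathcal G-v$ is an I-map of $P_{U-v}$.

Finally, let $u\in Mb_U(v)\cap CP(v)$, and let $c$ be the common child of $u$ and $v$. Both $u$ and $c$ lie in $Mb_U(v)$, so $p_{U-v}$ splits $\{u,c\}$ and the edge $u\to c$ can be deleted. Together with the $|N(v)|$ edges at $v$, this removes $|Mb_U(v)|$ edges. ∎

**Proof of Theorem 1.** We have $p_{U-v}=p_U/p(v\mid Mb_U(v))$. So removing $v$ does not affect pairs that are not contained in $Mb_U(v)$, and step 4 is correct.

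By Lemma 2 and induction, each $P_U$ has a minimal I-map that is a subgraph of $\mathcal G$. Its sinks are releasing, so the scan stops at a boundary of size at most $\Delta_{in}(\mathcal G)$. Each round adds to the output at most as many edges as this I-map loses. The chain rule shows that the output is an I-map.

Step 1 takes $\binom n2$ tests. Boundaries only shrink, and are examined only when their size is at most $\Delta_{in}$. Hence each $v$ is examined with at most $\Delta_{in}+1$ different boundaries. For a fixed boundary $M$, the test of a pair $\{a,b\}\subseteq M$ asks whether $p_U/p(v\mid M)$ splits it.

Removing a vertex $w$ divides this function by $p(w\mid Mb_U(w))=p_U/p_{U-w}$. The divisor splits $\{a,b\}$ unless this removal deletes $a$ from the boundary of $b$, which happens at most once. If answers are stored, each pair is therefore tested at most twice per boundary. The total is $O(n^2+n\Delta_{in}^3)$. ∎

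### A.2 Proofs of Section 4

Call $f$ *normalized in $c$* if $\log\sum_{x_c}e^f\approx0$. Taking logarithms of sums or averages of exponentials never increases an error in the maximum norm. We also use four rules, in which $A$ has bounded size.

- **(P1)** If $\partial_af\approx0$ for all $a\in A$, then $f\approx f|_{x_A=0}$. To see this, reset the coordinates one at a time.
- **(P2)** If $c\notin A$ and $\partial_a\partial_cf\approx0$ for all $a\in A$, then $f\approx f_1+f_2$ with $f_1$ free of $A$ and $f_2$ free of $c$. Apply (P1) to the first term of $f=\partial_cf+f|_{x_c=0}$.
- **(P3)** If $\partial_a\partial_cf\approx0$, then $\partial_af\approx\partial_a\log\sum_{x_c}e^f$. Indeed, $f\approx f|_{x_a=0}+g$ with $g$ free of $c$, and $e^g$ factors out of the sum. In particular, $\partial_af\approx0$ if $f$ is also normalized in $c$.
- **(P4)** If $f$ and $g$ are normalized in $c$ and $\partial_cf\approx\partial_cg$, then $f\approx g$. Their difference is approximately free of $c$, and normalization determines it.

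Every chain of approximations below has bounded length. The one exception is the induction in Proposition 2, where we track the constant.

**Proof of Lemma 3.** We have $P(x_v\mid x_{V-v})\ge\eta^{\Delta+1}$, so $P(x_S)\ge\eta^{(\Delta+1)|S|}$. Hoeffding's inequality and a union bound over sets of size at most $4d\Delta+1$ give (2).

The set $A^*=N(a)\cup CP(a)$ has size at most $d\Delta$ and is a valid choice of $A_a$. For any valid choice, taking $A=A^*$ gives $\|\hat\ell(a\mid A_a)-\ell(a\mid V)\|\le3\delta$. Since $J_{ab}=\partial_a\partial_b\ell(a\mid V)$ and $\|\partial_a\partial_bf\|\le4\|f\|$, the bound $12\delta$ follows. The claims on plausibility follow from (1), (2) and the triangle inequality. ∎

For Proposition 1 we need an auxiliary result.

**Lemma 5.** *Let $(c,S)$ be plausible and put $t=\ell(c\mid S)$. Let $y\in S$ be a child of $c$, let $a\in S\cap F(y)$, and let $b\in S\setminus F(y)$. If $\partial_y\partial_bt\approx0$, then $\partial_a\partial_bt\approx0$.*

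*Proof.* For $u\in\{a,y\}$ we have $h(c,u)=y$, so plausibility and (1) give $\partial_u\partial_c(t-\ell_y)\approx0$. By (P2), $t\approx\ell_y+f_1+f_2$, with $f_1$ free of $a,y$ and $f_2$ free of $c$. Since $t$ is normalized in $c$,
$$f_2\approx-z,\qquad\text{where } z=\log\sum_{x_c}e^{\ell_y+f_1}.$$
As $\ell_y$ is free of $b$, we get $\partial_u\partial_bt\approx-\partial_u\partial_bz$ for $u\in\{a,y\}$. Thus $\partial_y\partial_bz\approx0$, and (P3) gives
$$\partial_bz\approx\partial_b\log\sum_{x_y}e^z=\partial_b\log\sum_{x_c}e^{f_1}.$$
The right side is free of $a$. ∎

**Proof of Proposition 1.** Take $C_0>48$. Every processed pair then has $J_{ab}\ne0$, and so has a head. We show by induction along the processing order that
$$h(a,b)\in X(a,b)\subseteq F(h(a,b)).\tag{3}$$
The hidden constants in the proof of (3) do not depend on $C_0$.

*The set lies in the family.* A vertex $c$ admitted by (R1) has $\partial_cJ_{ab}\ne0$, so it lies in the family by (1).

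Suppose $c$ is admitted by (R2) through $(c,S)$. Put $t=\ell(c\mid S)$, $y=h(a,c)$ and $y'=h(b,c)$. By induction, $y,y'\in S+c$. If $y=y'$, then $a,b,c\in F(y)$, as required.

Suppose instead that $y\ne y'$. By symmetry we may assume $y\neq c$, so $y$ is a child of $c$. Also $b\notin F(y)$, by Lemma 1(i). We claim that $\partial_y\partial_bt\approx0$.

- If $y'=c$, then $b$ is a parent of $c$. Lemma 1(ii) gives $J_{yb}=0$, and the claim follows from plausibility.
- Otherwise $y'$ is a second child of $c$. Lemma 1(ii) gives $y\notin F(y')$ and $\partial_{y'}\partial_yt\approx J_{y'y}=0$. Lemma 5, with $(y',b,y)$ in the roles of $(y,a,b)$, proves the claim.

Lemma 5 now gives $J_{ab}\approx\partial_a\partial_bt\approx0$. For large $C_0$, this contradicts $\hat s(a,b)>C_0\delta$.

*The set contains the head.* Suppose that $c=h(a,b)\notin\{a,b\}$ and that (R1) fails for $c$. Then $\partial_cJ_{ab}\approx0$. We use a contraction argument in the spirit of Birkhoff (1957).

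Fix values $i,i'$ of $a$, values $j,j'$ of $b$, and values of the other parents of $c$ at which $s(a,b)$ is attained. As functions of $x_c$, put
$$r=\log\frac{P(x_c\mid i,j)}{P(x_c\mid i',j)},\qquad r'=\log\frac{P(x_c\mid i,j')}{P(x_c\mid i',j')}.$$
After exchanging $j$ and $j'$ if necessary, $r-r'\ge s(a,b)-O(\delta)$ for every $x_c$. Since $r'\ge0$ somewhere, $\max r\ge s(a,b)-O(\delta)$.

On the other hand, the mean of $r$ under $P(\cdot\mid i',j)$ is at most $0$. Its maximizer has probability at least $\eta$, and $\max r-\min r\le s(a,c)$. Hence $\max r\le(1-\eta)s(a,c)$, and so
$$\hat s(a,b)\le(1-\eta)\hat s(a,c)+O(\delta).$$
For large $C_0$ this forces $\hat s(a,c)>\hat s(a,b)$. Likewise $\hat s(b,c)>\hat s(a,b)$. Both pairs were therefore processed earlier, and by induction their sets lie in $F(c)$. Rule (R2) admits $c$ through $(c,Pa(c))$. This proves (3).

By Lemma 1(i), sets that share two vertices lie in the same family. Merging thus preserves (3), which gives (B1). Property (B2) holds by construction. For (B3), a pair that lies in no block has $\hat s(a,b)\le C_0\delta$. ∎

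From now on $C_0$ is fixed.

**Lemma 6.** *If $B$ has head $c$ and $a\in B-c$, then $\partial_a\ell_c\approx\partial_af_B$. Consequently, $J_{ab}\approx\partial_a\partial_bf_B$ for distinct $a,b\in B$. For each $c$ there is a function $u_c$ of $x_c$ such that $\ell_c\approx u_c+\sum_{h(B)=c}f_B$.*

*Proof.* Let $p\in Pa(c)\setminus B$. A block containing $a$ and $p$ would have head $c$ and share $\{a,c\}$ with $B$, contrary to (B2). So $\partial_p\partial_a\ell_c=J_{ap}\approx0$, and (P1) gives the first claim. The second follows from (1).

If a parent $p$ lies in no block with head $c$, then $J_{pc}\approx0$, and (P3) gives $\partial_p\ell_c\approx0$. Every other parent lies in exactly one such block. Now apply (P1) to $\ell_c-\sum_{h(B)=c}f_B$ with $A=Pa(c)$. ∎

**Proof of Lemma 4.** Put $t=\ell(v\mid T)$. Let $\mathcal C$ be the collection of blocks contained in $T+v$ whose head is not $v$. By (C2) they all contain $v$. By (B2) the sets $B-v$, $B\in\mathcal C$, are disjoint. Let $A$ be their union.

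*Step 1: decomposing $t$.* Put $\psi=t-\sum_{B\in\mathcal C}f_B$. Let $a\in B-v$ with $B\in\mathcal C$, and let $b\in T+v$ with $b\neq a$. We claim that $\partial_a\partial_b\psi\approx0$.

If $b\in B$, this follows from (C1) and Lemma 6. If $b\notin B$, no block contains both $a$ and $b$, since by (C2) it would share $\{a,v\}$ with $B$. The claim then follows from (C1) and (B3).

By (P1), $\partial_a\psi$ is approximately a function of $x_a$ alone for each $a\in A$. Hence $\psi\approx\psi_0-\sum_{a\in A}\kappa_a(x_a)$ with $\psi_0$ free of $A$. Shift constants so that $\sum_{x_a}e^{\kappa_a}=1$ for each $a$. Since $t$ is normalized in $v$,
$$\log\sum_{x_v}\exp\Big(\psi_0+\sum_{B\in\mathcal C}f_B\Big)\approx\sum_{a\in A}\kappa_a.\tag{4}$$

Exponentiating (4) and summing over $x_{h(B)}$ deletes $f_B$ on the left and $\kappa_{h(B)}$ on the right. If we do this for every $B\in\mathcal C$, the left side becomes free of $A$. So the sum of the $\kappa_a$ over the non-heads is approximately constant, and we absorb it into $\psi_0$.

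Put $\kappa_B=\kappa_{h(B)}$ and $g_B=f_B-\kappa_B$. Then $t\approx\psi_0+\sum_{\mathcal C}g_B$. Summing over only some of the heads shows that
$$\psi_0+\sum_{B\in\mathcal C'}g_B\quad\text{is normalized in }v\text{ for every }\mathcal C'\subseteq\mathcal C.\tag{5}$$

We also have
$$\partial_v\partial_w\psi_0\approx0\quad\text{for all }w>v.\tag{6}$$
This is clear unless $w\in T\setminus A$. In that case $\partial_v\partial_w\psi_0\approx J_{vw}$. A block containing $v$ and $w$ would have head at least $w$, so by (C2) it would belong to $\mathcal C$. This is impossible because $w\notin A$, and (B3) gives (6).

*Step 2: marginalizing in reverse topological order.* We prove by downward induction on $w\in W$, $w\ge v$, that
$$\ell(v\mid W_{\le w})\approx\psi_0+\sum_{B\in\mathcal C,\ h(B)\le w}g_B.\tag{7}$$
For the last vertex of $W$, this follows from (C3). Assume (7) for some $w>v$, and put $\lambda=\ell(w\mid W_{<w})$. Bayes' rule gives
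$$\ell(v\mid W_{\le w})-\ell(v\mid W_{<w})=\lambda-\ell(w\mid W_{<w}-v).\tag{8}$$
Apply $\partial_v\partial_w$ to (8) and use (6) and (7). A block whose head precedes $w$ does not contain $w$, so there are two cases.

*Case 1: $w$ is not the head of a block in $\mathcal C$.* Then $\partial_v\partial_w\lambda\approx0$, and (P3) gives $\partial_v\lambda\approx0$.

*Case 2: $w=h(B)$ with $B\in\mathcal C$.* Then $\partial_v\partial_w\lambda\approx\partial_v\partial_wf_B$. Let a superscript $0$ denote setting $x_v=0$. By Lemma 6, $\ell_w^0+\partial_vf_B\approx\ell_w$, so this function is normalized in $w$.

The local Markov property shows that $e^{\lambda^0}$ is an average of $e^{\ell_w^0}$ over the parents of $w$ outside $W$, with weights that do not depend on $x_w$. The function $\partial_vf_B$ is free of those parents, because $B\subseteq W$. Therefore $\lambda^0+\partial_vf_B$ is normalized in $w$. So is $\lambda=\lambda^0+\partial_v\lambda$, and (P4) gives $\partial_v\lambda\approx\partial_vf_B$.

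In both cases, applying $\partial_v$ to (8) yields
$$\partial_v\ell(v\mid W_{<w})\approx\partial_v\Big(\psi_0+\sum_{B\in\mathcal C,\ h(B)<w}g_B\Big).$$
By (5) and (P4), this proves (7) for the predecessor of $w$ in $W$. The induction has at most $|W|=O(d^2)$ steps.

Finally, substitute (7) for $c$ and for its predecessor into (8) with $w=c$. The left side is approximately $g_B$, which proves the lemma. ∎

**Proof of Proposition 2.** Let $K$ bound the hidden constants in Lemmas 4 and 6. For $c\in U$, let $j_c\le d$ be the number of blocks with head $c$ that are no longer live. Call $Z$ *admissible* if $D_c(U)\subseteq Z\subseteq U_{<c}$ and $|Z\setminus Pa(c)|\le2d^2$. We maintain a function $u_c$ of $x_c$ such that, for every admissible $Z$,
$$\Big\|\ell(c\mid Z)-u_c-\sum_{B\text{ live},\ h(B)=c}f_B\Big\|\le(1+j_c)K\delta.\tag{9}$$
Applying (9) to $D_c(U)$ and to $D_c(U)\cup Z$ proves the proposition.

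For $U=V$, the probability $P(x_c\mid x_Z)$ is an average of $e^{\ell_c}$, so (9) follows from Lemma 6.

Now remove a vertex $v\ne c$ with certificate $T$. If no live block with head $c$ contains $v$, there is nothing to prove. Otherwise there is exactly one such block $B$, and $B\subseteq T+v$ by (C2).

Let $Z'$ be admissible for $U-v$. Put $Z=Z'\cup(B-c)$ and $W=(T+v)\cup Z$. Then $Z$ is admissible for $U$, and $|Z|\le3d^2$. Fix $x_c$ and consider the random variable $p=P(x_c\mid X_{W_{<c}-v})$.

Exponentiate Lemma 4 and take the conditional expectation given $x_Z$. Since $B-c\subseteq Z\subseteq W_{<c}$,
$$\big\|\ell(c\mid Z)-\log\mathbb E[p\mid x_Z]-f_B+\kappa_B\big\|\le K\delta.$$
By (9), $\log\mathbb E[p\mid x_Z]$ is therefore within $(2+j_c)K\delta$ of
$$u_c+\kappa_B+\sum_{B'\ne B\text{ live},\ h(B')=c}f_{B'}.$$
This expression depends only on $x_c$ and $x_{Z'}$. Since $Z'$ is contained in both $Z$ and $W_{<c}-v$,
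$$P(x_c\mid x_{Z'})=\mathbb E[p\mid x_{Z'}]=\mathbb E\big[\mathbb E[p\mid X_Z]\,\big|\,x_{Z'}\big].$$
So (9) holds for $U-v$, with $u_c+\kappa_B$ in place of $u_c$ and $j_c+1$ in place of $j_c$. ∎

**Proof of Theorem 2.** Assume (2).

*The algorithm never stalls.* Let $v^*$ be the last vertex of $U$. We check that $Pa(v^*)$ is a certificate. Condition (C1) follows from Lemma 3, and (C3) from the local Markov property. A block with two vertices in $F(v^*)$ has head $v^*$. So does a live block containing $v^*$, since its head lies in $U$ and does not precede $v^*$. This gives (C2).

It also gives $S_{v^*}(U)=D_{v^*}(U)$. By Proposition 2, the chosen vertex $v$ therefore satisfies
$$m(v)\le m(v^*)=O(\delta).\tag{10}$$

*Sparsity.* The output is acyclic, because parents are removed after their children. By (C2), each parent set lies in a certificate and so has size at most $d$. Each block contributes $|B|-1$ edges, at the moment its first vertex is removed. It also contains $|B|-1$ edges of $\mathcal G$, and by (B2) these are different for different blocks. So the output has at most $|E|$ edges.

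*Accuracy.* Two distributions whose log-ratio is $O(\delta)$ have KL divergence $O(\delta^2)$. Writing $H$ for entropy under $P$, it follows that
$$\ell(c\mid Z\cup Z')\approx\ell(c\mid Z)\quad\Longrightarrow\quad H(c\mid Z)=H(c\mid Z\cup Z')+O(\delta^2).\tag{11}$$
Put $\Phi(U)=\sum_{c\in U}H(c\mid D_c(U))$. Proposition 2 and (11) give $\Phi(V)=H(P)+O(n\delta^2)$.

Consider the removal of $v$ from $U$, and write $S_v=S_v(U)$. Let $C$ be the set of heads, other than $v$, of the live blocks containing $v$. Put
$$Y=(S_v+v)\cup\bigcup_{c\in C}D_c(U).$$
Then $C\subseteq S_v$, $Y\subseteq U$ and $|Y-v|\le2d^2$. Apply Proposition 2 to both $U$ and $U-v$, together with (11):
$$\begin{aligned}
\Phi(U)-\Phi(U-v)&=H(v\mid D_v(U))-\sum_{c\in C}\big[H(c\mid D_c(U-v))-H(c\mid D_c(U))\big]\\
&=H(v\mid Y_{<v})-\sum_{c\in C}I(v;c\mid Y_{<c}-v)+O(\delta^2).
\end{aligned}$$
Extending the sum to all $c\in Y$ with $c>v$ can only decrease the right side. By the chain rule, and then by (10) and (11),
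$$\Phi(U)-\Phi(U-v)\ge H(v\mid Y-v)-O(\delta^2)\ge H(v\mid S_v)-O(\delta^2).$$
Summing over the rounds gives $\sum_vH(v\mid S_v)\le H(P)+O(n\delta^2)$. Finally, by (2),
$$\mathrm{KL}(P\|Q)=\sum_vH(v\mid S_v)-H(P)+\sum_v\mathbb E\,\mathrm{KL}\big(P(\cdot\mid X_{S_v})\,\|\,\hat P(\cdot\mid X_{S_v})\big)=O(n\delta^2).$$

Take $\delta^2$ to be a small constant times $\varepsilon/n$. Lemma 3 gives the sample bound. Every search ranges over sets of size $O(d\Delta)$, which gives the time bound. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 3.** We reduce from satisfiability with three distinct variables per clause and at most four occurrences of each variable. This problem is NP-complete (Tovey 1984).

*Gadgets.* The distribution $P$ is a product of independent gadgets on $\pm1$ spins. A vertex holds one spin for each gadget to which it belongs, and two vertices share at most one gadget.

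Given an order of the vertices, the *cost* of $v$ is the size of its Markov boundary among its predecessors. Costs add over gadgets. These boundaries form an I-map, and by positivity every I-map consistent with the order contains them. We use three gadgets.

- An *edge* has two spins and weight $2+s_1s_2$. The later vertex pays 1, and the earlier pays 0.
- A *parity* has four spins and weight $2+s_1s_2s_3s_4$. The last vertex pays 3, and the others pay 0.
- A *switch* has literal spins $a,c$ and auxiliary spins $a_1,a_2,c_1,c_2$. With $a'=a_1a_2$ and $c'=c_1c_2$, its weight is
$$(2+ac)(2+a'c)(2+ac')(2-a'c').$$

The switch is symmetric under exchanging the letters $a$ and $c$. Summing its first two factors over $c$ gives $8+2aa'$. Summing the last two over $c_2$ gives $8-2aa'$. The product of these is the constant 60. So the order $(a,a_1,a_2,c_1,c_2,c)$ has costs $(0,0,0,0,4,3)$, and its I-map is bipartite.

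Suppose instead that both literals follow all four auxiliaries, say with $c$ last. Then $a$ has conditional weight $(8+2aa')(2+ac')$. This depends on all four auxiliaries, so $a$ pays 4.

A *lock from $x$ to $y$* is a copy of $K_{26,26}$ with one edge subdivided. The subdividing vertex is $y$, one non-neighbor of $y$ is $x$, and the other vertices are new. Each of its edges is an edge gadget. All its vertices except $y$ have degree 26 in the lock. So if all costs are at most 25, then $y$ comes last in the lock and pays exactly 2 there.

*Construction.* Take a switch for each variable of the formula, with its two literal vertices representing the two literals. For each clause, take a parity on one *clause vertex* and three *occurrence vertices*. Add locks:

1. from each of the twelve auxiliaries of a clause's variables to its clause vertex;
2. from each occurrence vertex to its literal vertex;
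3. from new dummy vertices to the literal vertices, until exactly eleven locks end at each literal vertex.

Every vertex lies in a bounded number of gadgets. Hence alphabets and degrees are bounded, and all single-vertex conditional probabilities are at least a constant $\eta$. We can sample from $P$ and answer CI queries gadget by gadget in polynomial time.

*An order with all costs at most 25 yields a satisfying assignment.* Call a literal *late* if it follows all four auxiliaries of its switch. Each literal pays 22 for its locks, so at most one literal of each variable is late.

A clause vertex pays 24 for its locks, so it is not last in its parity. Some occurrence vertex follows it, and the locks make the corresponding literal late. Setting the late literals to true satisfies the formula.

*A satisfying assignment yields a triangle-free I-map of in-degree at most 25.* Order the vertices in the following groups:

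1. dummies and occurrences of false literals;
2. false literals;
3. auxiliaries, in the cheap order of each switch;
4. clause vertices;
5. occurrences of true literals;
6. true literals.

For each lock from $x$ to $y$, insert its new vertices just before $y$, by decreasing distance from $y$ in the lock with $x$ deleted. Then $x$ pays nothing in the lock. Each new vertex has a later neighbor, so it pays at most 25. Literals pay at most $22+3$, clause vertices pay 24, and the remaining vertices pay at most 4.

Within each switch, parity and lock, the I-map is triangle-free. Switches and parities are pairwise disjoint, and the two ends of a lock are never adjacent. So the whole I-map is triangle-free.

*A constant error suffices.* Let $Q$ have in-degree at most 25, and suppose some $v$ has cost greater than 25 in a topological order of $Q$. Let $Y$ be its boundary among its predecessors, and let $S$ be its parent set in $Q$.

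The statement $v\perp Y\setminus S\mid S$ holds under $Q$. It fails under $P$, since otherwise $S$ would separate $v$ from all its other predecessors and would contain $Y$. Up to relabeling, the marginal of $P$ on $(S\cup Y)+v$ belongs to a finite list that does not depend on the formula. Each CI statement defines a closed set of distributions. So the total variation distance between $P$ and $Q$ is at least an absolute positive constant. By Pinsker's inequality, so is $\mathrm{KL}(P\|Q)$.

Take $\varepsilon$ below this constant. On a satisfiable formula, a proper learner then produces an order from which we read off a satisfying assignment. The assignment can be checked, so $\mathrm{NP}=\mathrm{RP}$. This proves (a).

*Part (b).* Add $g\Delta$ exact copies of every vertex. In the satisfiable case, replace each edge $u\to v$ by a directed path through $g$ unused copies of $u$. Make the leftover copies children of their originals. This gives an I-map of bounded degree, in-degree at most 25, and girth at least $g$.

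Given a hypothesis, order the original vertices by their first representatives in one of its topological orders. The first representative of $v$ has parents that represent at most 25 earlier vertices. The argument for constant error then applies, with $v$ and $Y$ replaced by their first representatives. ∎

### A.4 Proofs of Section 6

**Proof of Proposition 3.** We may assume that $n$ is even. For a perfect matching $M$, let $P_M$ consist of independent pairs of fair spins with correlation $\rho$. Take $\rho^2=C\varepsilon/n$ for a large constant $C$, with $\varepsilon\le1/C$.

There are $n^{n/2}e^{-O(n)}$ matchings, and each shares $n/4$ or more pairs with at most $n^{n/4}e^{O(n)}$ others. So there is a family of $e^{\Omega(n\log n)}$ matchings in which $|M\setminus M'|\ge n/4$ for any two distinct members.

The statistic $f=\sum_{\{a,b\}\in M\setminus M'}x_ax_b$ has mean at least $n\rho/4$ under $P_M$ and mean $0$ under $P_{M'}$. Its second moment is $O(n)$ under both. By Cauchy–Schwarz,
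$$\big\|\sqrt{P_M}-\sqrt{P_{M'}}\big\|_2^2=\Omega(n\rho^2),$$
which exceeds $4\varepsilon$ for large $C$. Since $\mathrm{KL}(P\|Q)\ge\|\sqrt P-\sqrt Q\|_2^2$, a successful learner identifies $M$.

One sample carries at most $\mathrm{KL}(P_M\|\mathrm{uniform})\le n\rho^2$ nats of information about $M$. Fano's inequality gives $N=\Omega(\log n/\rho^2)$. ∎

**Proof of Corollary 1.** Constants may now depend on $k$. Some set $R$ of at most $k$ vertices has the property that deleting the edges into $R$ leaves girth at least five. Enumerate all $n^{O(kd)}$ guesses of $R$ and of its parent sets.

Consider the correct guess. Let $q_r$ be the alphabet size of $r$, and put
$$w=\prod_{r\in R}q_rP(x_r\mid x_{Pa(r)}),\qquad P'=P/w.$$
Then $P'$ is an $\eta$-positive BN of girth at least five, in which the members of $R$ are uniform sources. Its marginals of bounded size can be computed from those of $P$, so we can estimate them within a factor $e^{O(\delta)}$.

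Run Algorithm 3 on these estimates with two restrictions. A vertex may not be removed while it is a guessed parent of a member of $R\cap U$. A member $v$ of $R$ may be removed only if $S_v(U)=\emptyset$. The last vertex of $U$ in the order of $\mathcal G$ meets both restrictions, so the proof of Theorem 2 is unchanged. Using uniform tables on $R$, we obtain $Q'$ with $\mathrm{KL}(P'\|Q')=O(n\delta^2)$.

The restrictions make $wQ'$ a BN of in-degree at most $d$. Moreover,
$$\mathrm{KL}(P\|wQ')=\sum_xw\Big(P'\log\frac{P'}{Q'}-P'+Q'\Big)\le\eta^{-k}\,\mathrm{KL}(P'\|Q'),$$
because the summands are nonnegative. Replacing the tables in $w$ by empirical ones adds $O(\delta^2)$.

It remains to select a candidate. Discard the runs that stall and those with a table entry below a suitable constant. For each remaining $Q$, the function $f=\log(P/Q)$ satisfies $|f|\le b$ for some $b=O(n)$. The inequality $f^2\le(2+b)(f+e^{-f}-1)$ gives $\mathbb E f^2\le(2+b)\,\mathrm{KL}(P\|Q)$.

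Draw $O((n/\varepsilon)\log(n/\beta))$ fresh samples. By Bernstein's inequality, with probability at least $1-\beta$ the empirical mean of every such $f$ is within $\frac12\mathrm{KL}(P\|Q)+\varepsilon/8$ of its expectation. The candidate of largest empirical likelihood then has divergence at most three times the best plus $\varepsilon/2$. Rescaling $\delta$ and $\beta$ completes the proof. ∎
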